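\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,bm,array}
\usepackage[compress]{cite}
\newcommand{\mc}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Zero-Error Capacity of Graphs with Few Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with $m$ memories is described by a graph on the words of length $m+1$, whose edges join distinguishable words. For every such graph with $e\ge1$ edges, over any finite alphabet, we construct an explicit code that uses at most two edges, and we prove that its rate is within $(5\log e+8\log\log(4e)+100)/(m+1)$ of the zero-error capacity. This determines the capacity of all graphs with a bounded number of edges up to $O(1/m)$. The coefficient $5$ is best possible when the alphabet may grow with $e$. Already for one edge, the term of order $1/m$ encodes the Shannon capacities of the complements of odd cycles. We also prove that the capacity of every graph with one edge is less than four times the rate of the quasi 2-code of Cao, Chen and Bai, and we find the exact capacities of a binary family for which this ratio tends to $\log 3$. Finally, we show that the capacity of their unsolved graph $G(001,100)$ lies between $0.353$ and $0.392$.
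\end{abstract}
\begin{IEEEkeywords}
zero-error capacity, channel with memory, graph with few edges, periodic sequence
\end{IEEEkeywords}

\section{Introduction}
Fix a finite alphabet $\mc X$ and an integer $m\ge1$. A channel with $m$ memories is given by a simple graph $G$ on $\mc X^{m+1}$, in which two words are adjacent if they can never produce the same output. Two input sequences are \emph{distinguishable} if, at some position, their factors of length $m+1$ are adjacent. The \emph{zero-error capacity} $C(G)$ is the exponential growth rate of the largest set of pairwise distinguishable sequences. All logarithms are to base $2$.

The memoryless problem goes back to Shannon \cite{Shannon}. Lov\'asz \cite{Lovasz} solved it for the pentagon, while for longer odd cycles and their complements we know only of bounds; see \cite{BPZ,Zhu}. Ahlswede, Cai and Zhang \cite{ACZ} introduced memory into the model. Their work, together with \cite{CFK,CCGY}, settles the binary channels with one memory. Many binary channels with two memories are solved in \cite{ZLHB,CCB}.

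Few results hold for arbitrary $m$. Wu \emph{et al.} \cite{WCLB} found the capacity of the stars in which one word is joined to all the others. The work closest to ours is that of Cao, Chen and Bai \cite{CCB} on the graph $G(\bm u,\bm v)$ whose only edge is $\bm u\bm v$. They built a \emph{quasi 2-code} for it, whose rate we denote by $Q(\bm u,\bm v)$. They proved this code optimal when $\bm u$ is constant, and in ten of the eleven binary cases with $m=2$. They also observed that it gives, for every graph with an edge, the lower bound
$$C(G)\ge Q(G)\triangleq\max_{\bm u\bm v\in E(G)}Q(\bm u,\bm v).$$
Their paper ends by asking for a general upper bound for graphs with one edge.

We give such a bound for graphs with any number $e$ of edges. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
R(G)\le C(G)\le R(G)+\frac{5\log e+8\log\log(4e)+100}{m+1},
\end{equation}
where $R(G)$ is an explicit rate, read off from the periodic vertices of $G$ and achieved with at most two edges. The numerator depends neither on the memory nor on the alphabet. Informally, a graph with a bounded number of edges can carry an unbounded number of bits per $m+1$ symbols in only one way, namely by choosing where long periodic stretches begin and end. The bound is intended for long memories, and its additive constant makes it uninformative for small $m$.

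The error term in \eqref{eq:main} is sharp in two senses. Its coefficient $5$ cannot be lowered, if large alphabets are allowed. Also, a formula with error $o(1/m)$, even for binary graphs with one edge, would give the Shannon capacity of the complement of every odd cycle.

We then determine how much the lower bound of \cite{CCB} can lose. For one edge, the supremum of $C/Q$ lies between $\log3$ and $4$. For $e$ edges it is $(5+o(1))\log e$. We do not obtain the exact capacity of every graph with one edge. In particular, for $G(001,100)$ we only narrow the interval $[0.346,0.406]$ of \cite{CCB}. Table~\ref{table} lists the results.

\begin{table}[h]
\renewcommand\arraystretch{1.25}
\caption{Summary of results ($\rho$, $p$ and $q$ are defined in Section~II)}\label{table}
\centering
\begin{tabular}{|l|l|l|}
\hline
Graphs & Result & Reference\\ \hline
any graph with $e\ge1$ edges & \eqref{eq:main}, and the coefficient $5$ is optimal & Theorems~\ref{thm:main} and \ref{thm:five}\\ \hline
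at most $e$ edges, all $\mc X$ and $m$ & $\sup C/Q=(5+o(1))\log e$ & Corollary~\ref{cor:ratio}\\ \hline
any graph with one edge & $Q\le C<4Q$ & Theorem~\ref{thm:one}\\ \hline
one edge, $\min\{p,q\}\le(m+1)/3$ & $C=Q$ & Theorem~\ref{thm:one}\\ \hline
$G((001)^j,(010)^j)$, $j\ge1$ & $C=\rho(3j,3j+1,3j+2)$ & Theorem~\ref{thm:exact}\\ \hline
shifts of a periodic word & $mC$ tends to the capacity of a circulant graph & Theorem~\ref{thm:cycle}\\ \hline
$G(001,100)$ & $0.353<C<0.392$ & Theorem~\ref{thm:eleven}\\ \hline
\end{tabular}
\end{table}

\section{Zero-Error Codes for Channels with Memories}
Throughout, $L=m+1$. We write $[a,b)$ for the set of integers $t$ with $a\le t<b$, and $\bm x[a,b)$ for the factor $x_a\cdots x_{b-1}$. The lengths of the longest common prefix and suffix of $\bm u$ and $\bm v$ are $\ell_{\rm p}(\bm u,\bm v)$ and $\ell_{\rm s}(\bm u,\bm v)$. A vertex of $G$ is \emph{active} if it is not isolated. An \emph{occurrence} in $\bm x$ is a pair $(t,\bm u)$ such that $\bm u=\bm x[t,t+L)$ is active.

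\begin{defn}
Sequences $\bm x$ and $\bm y$ are \emph{distinguished at position $t$} if $\bm x[t,t+L)$ and $\bm y[t,t+L)$ are adjacent. A \emph{code with $n$ positions} is a subset of $\mc X^{n+m}$ in which any two sequences are distinguished at some $t\in[0,n)$. Let $M_n$ be the largest size of such a code. Then $C(G)=\lim_{n\to\infty}\frac1n\log M_n$.
\end{defn}

Codes can be concatenated, so a code with $M$ words of length $n'$ gives $C(G)\ge\frac1{n'}\log M$. The next lemma is a special case of \cite[Lemma 4]{CCB}, and follows by deleting the first $d$ symbols.

\begin{lemma}\label{lm:delete}
If no two sequences in a subset of a code with $n$ positions are distinguished in $[0,d)$, where $d\le n$, then this subset has at most $M_{n-d}$ elements.
\end{lemma}

Let $\rho(d_1,\ldots,d_T)=-\log x$, where $x$ is the positive root of $\sum_ix^{d_i}=1$. A recurrence $M_n\le\sum_iM_{n-d_i}$ implies $C(G)\le\rho(d_1,\ldots,d_T)$. By the inequality of arithmetic and geometric means,
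\begin{equation}\label{eq:amgm}
\rho(d_1,\ldots,d_T)\ge \frac{T\log T}{d_1+\cdots+d_T}.
\end{equation}

A positive integer $d$ is a \emph{period} of $\bm x$ if $x_i=x_{i+d}$ whenever both symbols exist. For distinct $\bm u,\bm v\in\mc X^L$, put $\ell=\max\{\ell_{\rm p}(\bm u,\bm v),\ell_{\rm s}(\bm u,\bm v)\}$. Let $p$ and $q$ be the least periods of $\bm u$ and $\bm v$, respectively, among those that are at least $L-\ell$. In this notation, \cite[Theorem 1]{CCB} gives
\begin{equation}\label{eq:Q}
C(G(\bm u,\bm v))\ge Q(\bm u,\bm v)=\rho(p,q).
\end{equation}
Since $p,q\le L$, we have $Q(\bm u,\bm v)\ge1/L$.

A \emph{background} is a periodic sequence $\bm w\in\mc X^{\mathbb Z}$, and $P(\bm w)$ is its least period. We use the theorem of Fine and Wilf in the following form.

\begin{lemma}[\cite{FW}]\label{lm:FW}
Two backgrounds $\bm w,\bm w'$ that agree on $P(\bm w)+P(\bm w')$ consecutive coordinates are equal. In particular, in a word of length $L$, every period that is at most $L/2$ is a multiple of the least period.
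\end{lemma}

\section{Capacity of the Graphs with Few Edges}
We begin with the code. We then prove the upper bound, and finally show that its coefficient $5$ is optimal.

\subsection{A code that uses two edges}
\begin{defn}\label{def:R}
A background $\bm w$ is \emph{active} if $P(\bm w)\le L/4$ and some active vertex is a factor of $\bm w$. For such $\bm w$, let $p_+(\bm w)$ be the least multiple of $P(\bm w)$ that is at least $L-\ell_{\rm p}(\bm u,\bm v)$ for some edge $\bm u\bm v$ with $\bm u$ a factor of $\bm w$. Define $p_-(\bm w)$ in the same way with $\ell_{\rm s}$ in place of $\ell_{\rm p}$. Put
\begin{equation}\label{eq:R}
R(G)=\max_{\bm w\text{ active}}\ \max_{i,j\ge1}\ \frac{\log(ij)}{m+P(\bm w)+(i-1)p_-(\bm w)+(j-1)p_+(\bm w)},
\end{equation}
where $i$ and $j$ are integers. Put $R(G)=0$ if no background is active.
\end{defn}

The numbers $p_\pm(\bm w)$ are at least $P(\bm w)$ and do not change when $\bm w$ is shifted. By Lemma~\ref{lm:FW}, a graph with $e$ edges has at most $2e$ active backgrounds up to shifts.

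\begin{theorem}\label{thm:main}
For every finite $\mc X$, every $m\ge1$ and every graph $G$ on $\mc X^{m+1}$ with $e\ge1$ edges,
$$R(G)\le C(G)\le R(G)+\frac{5\log e+8\log\log(4e)+100}{m+1}.$$
\end{theorem}

In particular, $R(G)/C(G)\to1$ along every sequence of graphs with $mC(G)/\log(2e)\to\infty$.

\begin{example}
Let $G$ have the two edges $\{0^L,0^m1\}$ and $\{0^L,10^m\}$, with $m\ge3$. The all-zero background has $P=p_-=p_+=1$, so
$$C(G)=\max_{i,j}\frac{\log(ij)}{m+i+j-1}+O(1/m)\sim\frac{2\log m}{m}.$$
Each edge alone has capacity $\rho(1,L)\sim(\log m)/m$ by \cite[Theorem 2]{CCB}. Thus one edge would not be enough in Theorem~\ref{thm:main}.
\end{example}

The lower bound applies the idea of the quasi 2-code at both ends of one periodic stretch.

\begin{lemma}\label{lm:code}
For each active $\bm w$ and $i,j\ge1$, there is a code for $G$ with $ij$ words whose length is at most the denominator in \eqref{eq:R}. It uses at most two edges, and at most one if $i=1$ or $j=1$.
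\end{lemma}
\begin{IEEEproof}
Let the edges $\bm u'\bm v'$ and $\bm u\bm v$ attain $p_-$ and $p_+$, respectively. Shift $\bm w$ so that $\bm u'=\bm w[0,L)$ and $\bm u=\bm w[d,d+L)$ with $0\le d<P(\bm w)$. For $1\le\alpha\le i$ and $1\le\beta\le j$, modify $\bm w$ as follows.
\begin{itemize}
\item If $\alpha<i$, turn the copy of $\bm u'$ at position $-\alpha p_-$ into $\bm v'$. This changes only coordinates in $[-\alpha p_-,-(\alpha-1)p_-)$.
\item If $\beta<j$, turn the copy of $\bm u$ at position $d+\beta p_+$ into $\bm v$. This changes only coordinates in $[d+L+(\beta-1)p_+,d+L+\beta p_+)$.
\end{itemize}
Restrict the result to $[-(i-1)p_-,d+L+(j-1)p_+)$. Changes of the first kind are at negative coordinates, and those of the second kind are at coordinates at least $L$. Hence two words with $\beta<\beta'$ read $\bm v$ and $\bm u$ at position $d+\beta p_+$, and two words with $\alpha<\alpha'$ read $\bm v'$ and $\bm u'$ at position $-\alpha p_-$.
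\end{IEEEproof}

\subsection{The upper bound}
We cut the positions into windows of length close to $L$. In each window we pass to a subcode, at a cost polynomial in $e$, in which only the ends of long periodic stretches can distinguish two words. We then count the possible locations of these ends along the whole codeword. Separating periodic from aperiodic factors, and using maximal runs, are standard in string matching; see, e.g., \cite{KK}. The random choice of a subcode is in the spirit of Shannon's fractional packing bound \cite{Shannon}.

Fix an integer $k\ge2$, and put
$$s=\lceil L/k\rceil,\qquad W=L-s+1>(1-1/k)L.$$
Consider sequences of length $HW+m$. For $h\in[0,H)$, \emph{window} $h$ is the set of positions $[hW,(h+1)W)$, and its \emph{core} is the interval $[hW+L-s,hW+L)$. For every position $t$ in a window, $[t,t+L)$ contains the core.

\begin{defn}
A \emph{run} of a finite word is an interval of length at least $s$ on which the word agrees with a background $\bm w$ with $P(\bm w)\le s/4$, and which is maximal among the intervals of agreement with $\bm w$.
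\end{defn}

By Lemma~\ref{lm:FW}, a run determines its background. Moreover, distinct runs with backgrounds $\bm w,\bm w'$ share fewer than $P(\bm w)+P(\bm w')\le s/2$ coordinates. Consequently a core lies in at most one run. Also, distinct runs start more than $s/2$ apart, so a vertex of $G$ has at most $2k$ runs.

\begin{lemma}\label{lm:window}
Fix a window. Every nonempty set $\mc A$ of sequences has a subset $\mc B$ with $|\mc B|\ge|\mc A|/(2^{21}k^8e^5)$ that satisfies one of the following.
\begin{enumerate}
\item[(A)] No two sequences of $\mc B$ are distinguished in the window.
\item[(B)] There is an active background $\bm w$ such that, in every sequence of $\mc B$, the core lies in a run whose background is a shift of $\bm w$. If two sequences of $\mc B$, with such runs $[a,b)$ and $[a',b')$, are distinguished in the window, then one of the two runs has length at least $L$, and
$$|a-a'|\ge p_-(\bm w)\quad\text{or}\quad|b-b'|\ge p_+(\bm w).$$
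\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Only positions in the given window are considered. The \emph{pattern} of a sequence is its set of occurrences. Whether two sequences are distinguished depends only on their patterns. The first and last occurrences overlap, so they determine the pattern. We shall partition $\mc A$ into classes, using repeatedly that a graph of maximum degree at most $D$ can be colored with $D+1$ colors.

\emph{Step 1: cores that lie in no run.} The word $\bm z$ on such a core has no period at most $s/4$. Its copies in a vertex therefore start more than $s/4$ apart, and there are at most $4k$ of them. Put $A=8ke$. Given $\bm z$, each active vertex can occur at no more than $4k$ positions, so there are at most $A$ possible occurrences. Since an occurrence determines $\bm z$, it belongs to at most $A^2$ patterns.

For a given pattern, there are at most $2e\cdot4k=A$ pairs $(t,\bm v)$ such that $\bm v$ is adjacent to the vertex that occurs at $t$. Thus each pattern considered in this step is distinguished from at most $A^3$ others. These sequences, together with all sequences whose pattern is empty, can be split into $A^3+1$ classes that satisfy (A).

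\emph{Step 2: types and phases.} In each remaining sequence the pattern is nonempty and the core lies in a run $[a,b)$. The \emph{mark} of an occurrence $(t,\bm u)$ is the interval
$$[\alpha,\beta)=\big([a,b)\cap[t,t+L)\big)-t,$$
which is a run of $\bm u$. Call the occurrence \emph{left} if $\alpha>0$, \emph{right} if $\beta<L$, and \emph{inner} if it is neither. A left occurrence has $a=t+\alpha$, and a right occurrence has $b=t+\beta$.

A \emph{marked vertex} is an active vertex together with one of its runs. There are at most $4ke$ of them. A \emph{marked edge} is an ordered pair of marked vertices whose vertices are adjacent. There are at most $D\triangleq8k^2e$ of them.

The \emph{type} of a sequence is the pair of marked vertices given by its first and last occurrences. There are at most $T\triangleq16k^2e^2$ types. Within one type, the background of the run is a fixed background $\bm w$ shifted to the right by some $\phi$, which is defined modulo $P=P(\bm w)$. By Lemma~\ref{lm:FW},
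\begin{equation}\label{eq:phase}
\text{the marked vertex of an occurrence at $t$ determines $(t-\phi)\bmod P$.}
\end{equation}
Hence, if two sequences of this type are distinguished, then $\phi-\phi'$ lies in a fixed symmetric set of at most $D$ residues, one for each marked edge. Color the residues with $D+1$ colors so that distinct residues whose difference is in this set get distinct colors. Group the sequences by their type and the color of $\phi$. There are at most $T(D+1)$ groups, and two sequences of one group that are distinguished have the same background.

\emph{Step 3: if $\bm x,\bm y$ in one group are distinguished at $t$, then their marks at $t$ are different intervals.} Suppose that both marks are $[\alpha,\beta)$. Then $\bm x$ and $\bm y$ agree on $[t+\alpha,t+\beta)$, because their backgrounds are equal. If $\alpha>0$, both runs start at $t+\alpha$, and both first occurrences are left. These occurrences have the same marked vertex, so they are at the same position. Hence $\bm x$ and $\bm y$ agree on $[t,t+\alpha)$. In the same way, the last occurrences show that they agree on $[t+\beta,t+L)$. Thus $\bm x[t,t+L)=\bm y[t,t+L)$, a contradiction.

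\emph{Step 4: runs of exceptional length.} As $([\alpha,\beta),[\alpha',\beta'))$ ranges over the pairs of marks of the marked edges, let
$$\Delta_{\rm l}=\{\alpha-\alpha'\},\qquad\Delta_{\rm r}=\{\beta-\beta'\},\qquad\Delta=\{\beta'-\alpha\}\setminus\{L\}.$$
Each set has at most $D$ elements, and the first two are symmetric. Call a sequence \emph{exceptional} if $b-a<L$ and, in addition, $b-a$ is in $\Delta$ or is the length of a run of an active vertex. There are at most $2D$ such lengths.

Fix a group and one such length. No occurrence is inner, so the marked vertex of an occurrence at $t$ determines $a-t$. For two sequences that are distinguished, $a-a'$ therefore lies in a fixed symmetric set of size at most $D$. Color the values of $a$ with $D+1$ colors as in Step 2. Two sequences of one color that were distinguished would have $a=a'$ and $b=b'$, contrary to Step 3. So the exceptional sequences of a group split into at most $2D(D+1)$ classes that satisfy (A).

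\emph{Step 5: the other sequences of a group.} For each possible endpoint $c$ of a run, take two nodes ${\rm l}_c$ and ${\rm r}_c$. Join ${\rm l}_a$ to ${\rm l}_{a'}$ if $0\ne a-a'\in\Delta_{\rm l}$. Join ${\rm r}_b$ to ${\rm r}_{b'}$ if $0\ne b-b'\in\Delta_{\rm r}$. Join ${\rm l}_a$ to ${\rm r}_b$ if $b-a\in\Delta$. All degrees are at most $2D$.

Select the nodes independently with probability $1/(8D)$. Keep a non-exceptional sequence with run $[a,b)$ if ${\rm l}_a$ and ${\rm r}_b$ are selected and none of their neighbors is. These two nodes are not adjacent, so the sequence is kept with probability at least
$$\frac1{64D^2}\Big(1-\frac{4D}{8D}\Big)=\frac1{128D^2}.$$
Fix a selection that keeps at least this fraction of the non-exceptional sequences of the group.

Let kept sequences $\bm x,\bm y$, with runs $[a,b)$ and $[a',b')$, be distinguished at $t$ by the edge $\bm u\bm v$. Neither occurrence is both left and right, since its sequence would be exceptional. The following cases are also impossible.
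\begin{itemize}
\item Both occurrences are inner. This contradicts Step 3.
\item Both are left. Then $a-a'\in\Delta_{\rm l}$, so the selection forces $a=a'$, which contradicts Step 3. The same applies if both are right.
\item One is left and the other is right. If the left one is in $\bm x$, then $b'-a\in\Delta$, which the selection excludes. The other order is symmetric.
\end{itemize}
So exactly one occurrence is inner, say the occurrence of $\bm u$ in $\bm x$. Then $b-a\ge L$, the vertex $\bm u$ is a factor of $\bm w$, and $\bm w$ is active.

Suppose that the occurrence in $\bm y$ is right. The two backgrounds are equal, so $\bm u$ and $\bm v$ share their first $b'-t$ symbols. Therefore
$$b-b'\ge t+L-b'\ge L-\ell_{\rm p}(\bm u,\bm v).$$
The last occurrence of $\bm y$ is right, and hence so is that of $\bm x$, which has the same marked vertex. Their positions differ by $b-b'$, so $P$ divides $b-b'$ by \eqref{eq:phase}. It follows that $b-b'\ge p_+(\bm w)$. If the occurrence in $\bm y$ is left, the mirror argument gives $a'-a\ge p_-(\bm w)$. Thus the kept sequences satisfy (A) or (B).

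Finally, let $\mc B$ be the largest of the sets obtained in Steps 1, 4 and 5. Since $D\ge32$,
$$\frac{|\mc A|}{|\mc B|}\le A^3+1+T(D+1)\big(2D(D+1)+128D^2\big)\le2^8TD^3=2^{21}k^8e^5.$$
\end{IEEEproof}

\begin{lemma}\label{lm:count}
Let $\mc B$ be a code with $HW$ positions that satisfies (A) or (B) in each window, and define $\tau$ by $1/\tau=\max\{R(G),1/L\}$. Then $|\mc B|\le2^{11H}\,2^{(HW+m)/\tau}$.
\end{lemma}
\begin{IEEEproof}
For each window in which (A) fails, fix a background as in (B). Call such a window \emph{long} for $\bm x\in\mc B$ if the run of $\bm x$ that contains its core has length at least $L$. Long windows that share a run are consecutive among the long windows. The \emph{shape} of $\bm x$ records which windows are long, and which of these have the same run as the preceding long window. There are at most $3^H$ shapes.

Fix a shape. Let $[a_\nu,b_\nu)$, $1\le\nu\le K$, be the distinct runs of the long windows from left to right, so that $K\le H$. The shape determines their parameters $P_\nu$ and $p_{\nu,\pm}$. Put $\delta_{\nu,\pm}=\min\{p_{\nu,\pm},\tau\}$. Round $a_\nu$ down to a multiple $\bar a_\nu$ of $\delta_{\nu,-}$, and round $b_\nu$ down to a multiple $\bar b_\nu$ of $\delta_{\nu,+}$. By (A) and (B), two sequences with the same shape and the same rounded endpoints are distinguished in no window. It therefore suffices to count the lists $(\bar a_1,\bar b_1,\ldots,\bar a_K,\bar b_K)$.

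Set $\bar b_0=P_0=0$, and define
$$\xi_\nu=\bar a_\nu-\bar b_{\nu-1}+P_{\nu-1}+P_\nu+\tau,\qquad\eta_\nu=\bar b_\nu-\bar a_\nu-L+\tau.$$
These numbers are nonnegative, since consecutive runs share fewer than $P_{\nu-1}+P_\nu$ coordinates and each run has length at least $L$. By telescoping,
$$\sum_{\nu=1}^K(\xi_\nu+\eta_\nu+L-2P_\nu-2\tau)\le\bar b_K\le HW+m.$$
Hence every list satisfies
\begin{equation}\label{eq:weight}
1\le2^{(HW+m)/\tau}\prod_{\nu=1}^K\Big(4\cdot2^{-(L-2P_\nu)/\tau}\,2^{-\xi_\nu/\tau}\,2^{-\eta_\nu/\tau}\Big).
\end{equation}
Given the earlier entries of the list, $\xi_\nu$ ranges over nonnegative terms of a progression with difference $\delta_{\nu,-}$. The same holds for $\eta_\nu$ with difference $\delta_{\nu,+}$. For $0<\delta\le\tau$ we have $1/(1-2^{-\delta/\tau})\le2\tau/\delta$. Summing \eqref{eq:weight} over the lists shows that their number is at most $2^{(HW+m)/\tau}\prod_\nu\omega_\nu$, where
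$$\omega_\nu=16\cdot2^{-(L-2P_\nu)/\tau}\,\frac{\tau^2}{\delta_{\nu,-}\delta_{\nu,+}}.$$

If $P_\nu\ge\tau$, then $\delta_{\nu,\pm}=\tau$ and $\omega_\nu\le16$. If $P_\nu<\tau$, take $i=\lceil\tau/p_{\nu,-}\rceil$ and $j=\lceil\tau/p_{\nu,+}\rceil$ in \eqref{eq:R}. The denominator there is at most $L+3\tau$, so
$$\frac{\tau^2}{\delta_{\nu,-}\delta_{\nu,+}}\le ij\le2^{R(G)(L+3\tau)}\le2^{L/\tau+3}.$$
This gives $\omega_\nu\le2^9$. The lemma follows from $3\cdot2^9\le2^{11}$.
\end{IEEEproof}

We can now put the lemmas together.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lm:code} gives $C(G)\ge R(G)$. For the converse, take a largest code with $HW$ positions and apply Lemma~\ref{lm:window} to the $H$ windows in turn. Properties (A) and (B) pass to subsets, so Lemma~\ref{lm:count} applies to the final subcode. Thus
$$M_{HW}\le(2^{32}k^8e^5)^H\,2^{(HW+m)/\tau}.$$
Put $F=5\log e+8\log k+32$. Letting $H\to\infty$ and using $L/W\le1+2/k$, we obtain
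$$C(G)\le\frac1\tau+\frac FW\le R(G)+\frac{1+F+2F/k}{L}.$$
Choose $k=\lceil\log(4e)\rceil$. Then $2F/k\le10+16+32$ and $8\log k\le8\log\log(4e)+8$, which gives the stated bound.
\end{IEEEproof}

\subsection{Optimality of the coefficient 5}
The factor $e^5$ in Lemma~\ref{lm:window} pays for the phase of a run, its two ends, and the words beyond these ends. All five can carry information at once.

\begin{theorem}\label{thm:five}
Let $N=2^h$ with $h\ge1$, and let $L\ge4N^2$ be a multiple of $N$. Over an alphabet of size $N+3$ there is a graph $G$ with $5(N-1)$ edges such that
$$R(G)\le\frac1L,\qquad Q(G)=\frac1L,\qquad C(G)\ge\frac{5\log N}{L+6N^2}.$$
\end{theorem}
\begin{IEEEproof}
Let $\mc X=\mathbb Z_N\cup\{\mathsf a,\mathsf b,\#\}$ and $w_t=t\bmod N$. For a word $\bm\sigma$ of length $l<L$, put $\bm f(\bm\sigma)=\bm\sigma\,\bm w[0,L-l)$ and $\bm g(\bm\sigma)=\bm w[l-L,0)\,\bm\sigma$. Let $d$ range over $[1,N)$, and let $\bm\sigma$ range over the $N-1$ words on $\{\mathsf a,\mathsf b\}$ of length less than $h$. The edges are
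\begin{enumerate}
\item $\{\bm w[0,L),\,\bm w[d,d+L)\}$;
\item $\{\bm f(\#),\,\bm f(\#^{1+dN})\}$ and $\{\bm g(\#),\,\bm g(\#^{1+dN})\}$;
\item $\{\bm f(\mathsf a\bm\sigma\#^{N^2}),\,\bm f(\mathsf b\bm\sigma\#^{N^2})\}$ and $\{\bm g(\#^{N^2}\bm\sigma\mathsf a),\,\bm g(\#^{N^2}\bm\sigma\mathsf b)\}$.
\end{enumerate}
In each vertex listed in 2) and 3), the symbols outside $\mathbb Z_N$ form a nonempty proper prefix or suffix. Such a vertex has no period below $L$. The edges in 1) have $\ell_{\rm p}=\ell_{\rm s}=0$. Hence every edge has $p=q=L$, and $Q(G)=1/L$. The only active backgrounds are the shifts of $\bm w$, and $p_\pm(\bm w)=L$. Since $\log(ij)\le i+j-2$, we get $R(G)\le1/L$.

For $\phi,i,j\in[0,N)$ and $\bm\alpha,\bm\beta\in\{\mathsf a,\mathsf b\}^h$, take the word
$$\bm\alpha\,\#^{N^2}\,\bm w[0,L+(i+j+2)N)\,\#^{N^2}\,\bm\beta$$
and place it so that its periodic part occupies $[\phi-(i+1)N,\phi+L+(j+1)N)$. Pad these $N^5$ words with $\#$ to a common interval of length $L+6N^2$.

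Every periodic part contains $[0,L+N)$. So two words with $\phi\ne\phi'$ are distinguished at position $\phi$ by an edge in 1). If $\phi=\phi'$ and $i\ne i'$, they are distinguished by an edge in 2), one position before the earlier of their periodic parts starts. If $\phi=\phi'$, $i=i'$ and $\bm\alpha\ne\bm\alpha'$, they are distinguished by an edge in 3), at the last coordinate where $\bm\alpha$ and $\bm\alpha'$ differ. The parameters $j$ and $\bm\beta$ are treated in the same way at the right end. Hence the words form a code.
\end{IEEEproof}

\section{Capacity of the Graphs with One Edge}
For one edge, a direct argument gives a much smaller constant than Theorem~\ref{thm:main}. After proving it, we study two families in which the quasi 2-code can be beaten.

\subsection{A converse for the quasi 2-code}
\begin{theorem}\label{thm:one}
For all distinct $\bm u,\bm v\in\mc X^{m+1}$,
$$Q(\bm u,\bm v)\le C(G(\bm u,\bm v))<4Q(\bm u,\bm v).$$
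If $\min\{p,q\}\le(m+1)/3$, then $C(G(\bm u,\bm v))=Q(\bm u,\bm v)$.
\end{theorem}

Reversing or exchanging the two words changes neither $C$ nor $Q$. We may thus assume that $\ell=\ell_{\rm p}(\bm u,\bm v)$ and $p\le q$. Call $d\ge1$ a \emph{cross distance} if $\bm u$ and $\bm v$ can occur in one sequence, in either order, at positions $d$ apart. The proof rests on two lemmas.

\begin{lemma}\label{lm:cross}
No cross distance $d<p$ is a period of $\bm u$ or of $\bm v$.
\end{lemma}
\begin{IEEEproof}
Let $\bm z$ be the overlap of the two occurrences. It has length $L-d$, and is a suffix of one word and a prefix of the other. If either word has period $d$, then $\bm z$ is both a prefix and a suffix of that word. So $\bm z$ is a common prefix or a common suffix, and $d\ge L-\ell$. By the definition of $p$ and $q$, this gives $d\ge p$.
\end{IEEEproof}

\begin{lemma}\label{lm:two}
Let $W=\min\{p,\lfloor L/2\rfloor+1\}$. The positions $[0,W)$ can be partitioned into cells so that, in every sequence, the occurrences at these positions meet at most two cells, and no cell contains occurrences of both $\bm u$ and $\bm v$.
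\end{lemma}
\begin{IEEEproof}
Distances within $[0,W)$ are less than $p$ and at most $L/2$. Let $P_u$ and $P_v$ be the least periods of $\bm u$ and $\bm v$. By Lemma~\ref{lm:FW}, the positions of $\bm u$ in a sequence are congruent modulo $P_u$, and those of $\bm v$ are congruent modulo $P_v$.

If $P_u=P_v$ or $\max\{P_u,P_v\}\ge W$, take the residue classes modulo $\min\{P_u,P_v\}$ as cells. Each word then occurs in at most one cell, and these cells differ by Lemma~\ref{lm:cross}.

Now let $P_u\ne P_v$ both be less than $W$, and let $g$ be the least cross distance. If $2g\ge W$, take at most two intervals, each of length at most $g$, as cells. Otherwise $g\le L/4$. The two words have a common factor of length $L-g$, so Lemma~\ref{lm:FW} gives $P_u+P_v>L-g$. Hence
$$\min\{P_u,P_v\}>L/2-g\ge g.$$
Suppose that a sequence has three consecutive occurrences in $[0,W)$. If two neighboring ones are of the same word, their total span is at least $\min\{P_u,P_v\}+g>L/2$, which is impossible. So they alternate, say as $\bm u,\bm v,\bm u$. The two copies of $\bm u$ lie in one background of period $P_u$ and cover $\bm v$. Since $P_u+P_v\le L$, Lemma~\ref{lm:FW} gives $P_u=P_v$, a contradiction. Thus there are at most two occurrences, and single positions serve as cells.
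\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
The lower bound is \eqref{eq:Q}. Suppose first that $p\le L/3$, so that $\ell\ge L-p\ge2p$. Let $1\le d<p$. If $d$ is a period of $\bm v$, or if $\bm u$ can occur $d$ positions after $\bm v$, then $v_{i+d}=u_i$ for $0\le i\le\ell-d$. This gives
$$v_\ell=u_{\ell-d}=u_{\ell-d-p}=v_{\ell-p}=u_{\ell-p}=u_\ell,$$
contrary to the definition of $\ell$. If $\bm v$ can occur $d$ positions after $\bm u$, then $u_{i+d}=v_i=u_i$ for $i<p$. As $\bm u$ has period $p$, it then has period $d$, contrary to Lemma~\ref{lm:cross}.

Hence all cross distances are at least $p$. All periods of $\bm v$ are at least $p\ge L-\ell$, and so they are at least $q$. Codewords with no $\bm v$ in $[0,p)$ are not distinguished from each other in $[0,p)$. The other codewords have no $\bm u$ in $[0,p)$ and no $\bm v$ in $[p,q)$, so they are not distinguished from each other in $[0,q)$. Lemma~\ref{lm:delete} gives $M_n\le M_{n-p}+M_{n-q}$, and therefore $C=\rho(p,q)=Q$.

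Suppose next that $p>L/3$. Label each cell of Lemma~\ref{lm:two} by $\bm u$ or $\bm v$, independently and uniformly. With probability at least $1/4$, all occurrences of a given codeword in $[0,W)$ match the labels. No two such codewords are distinguished in $[0,W)$. Thus $M_n\le4M_{n-W}$ and $C\le2/W$. If $W=\lfloor L/2\rfloor+1$, then $C<4/L\le4Q$. If $W=p$, then $q<3p$ and \eqref{eq:amgm} give $C\le2/p<8/(p+q)\le4Q$.
\end{IEEEproof}

\begin{corollary}\label{cor:ratio}
Let $\kappa(e)$ be the supremum of $C(G)/Q(G)$ over all alphabets, all memories and all graphs with at least one and at most $e$ edges. Then $\kappa(e)=(5+o(1))\log e$ as $e\to\infty$.
\end{corollary}
\begin{IEEEproof}
The quotient in \eqref{eq:R} at $(i,j)$ is at most the sum of its values at $(i,1)$ and $(1,j)$. By Lemma~\ref{lm:code}, each of these is at most the capacity of a single edge. So $R(G)\le8Q(G)$ by Theorem~\ref{thm:one}. Since $Q(G)\ge1/L$, Theorem~\ref{thm:main} gives $\kappa(e)\le5\log e+8\log\log(4e)+108$. For $e\ge5$, let $N$ be the largest power of $2$ with $5(N-1)\le e$. Letting $L\to\infty$ in Theorem~\ref{thm:five} gives $\kappa(e)\ge5\log N>5\log(e/10)$.
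\end{IEEEproof}

\subsection{Graphs for which the quasi 2-code is not optimal}
\begin{theorem}\label{thm:exact}
Let $j\ge1$, $L=3j$, $\bm u=(001)^j$ and $\bm v=(010)^j$. Then
$$C(G(\bm u,\bm v))=\rho(L,L+1,L+2).$$
This exceeds $Q(\bm u,\bm v)=\rho(L,L-1)$ for $j\ge2$, and the ratio tends to $\log3$ as $j\to\infty$.
\end{theorem}

The case $j=1$ is Case 5 of \cite{CCB}, as $\rho(3,4,5)=\rho(2,3)$.

\begin{IEEEproof}
The words $\bm u$, $0\bm u$ and $01\bm u$ form a prefix-free set, and all begin with $0$. When followed by $0$, the first has $\bm u,\bm v$ at positions $0,1$, the second has $\bm u,\bm v$ at positions $1,2$, and the third has $\bm v,\bm u$ at positions $0,2$. So they are pairwise distinguished. Their concatenations of any fixed length, followed by $0$, form a code. This gives $C\ge\rho(L,L+1,L+2)$.

For the converse, give an occurrence of $\bm u$ at $t$ the phase $t\bmod3$, and an occurrence of $\bm v$ at $t$ the phase $(t-1)\bmod3$. Two occurrences of equal phase cannot distinguish two sequences. In one sequence, occurrences that share at least two coordinates have the same phase. If they share exactly one, the earlier is $\bm v$. This implies the following.
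\begin{itemize}
\item[($*$)] An occurrence of phase $\phi\in\{0,1,2\}$, other than $\bm v$ at $0$, is not followed by an occurrence of another phase at any position below $L+\phi$.
\end{itemize}
In a largest code, let $\mc A_0$ consist of the words whose occurrences in $[0,L)$ all have phase $0$. Let $\mc A_2$ consist of those whose occurrences in $[0,L+2)$ all have phase $2$. Let $\mc A_1$ consist of the remaining words. We claim that a word of $\mc A_1$ can have only $\bm v$ at $0$, only phase $1$ in $[1,L)$, and only $\bm u$ at $L$.

If its first occurrence is not $\bm v$ at $0$, then by ($*$) this occurrence has phase $1$, and so do all occurrences in $[0,L+1)$. None of them is at $0$ or $L$. If the first occurrence is $\bm v$ at $0$, then by ($*$) there is a second one, and its phase is not $2$. The second occurrence is therefore $\bm v$ at $L-1$, or $\bm u$ at $L$, or lies beyond $L$. In the first case it has phase $1$, and ($*$) shows that nothing occurs at $L$. This proves the claim.

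Thus no two words of $\mc A_\phi$ are distinguished in $[0,L+\phi)$, and Lemma~\ref{lm:delete} gives $M_n\le M_{n-L}+M_{n-L-1}+M_{n-L-2}$.

Finally, $\ell=1$, $p=L$ and $q=L-1$. The remaining assertions follow from $\frac{\log3}{L+1}\le C\le\frac{\log3}L$ and $\frac1L\le Q\le\frac1{L-1}$.
\end{IEEEproof}

The three phases above form a triangle. Longer periods give longer cycles. For $r\ge3$ and a nonempty set $S\subseteq\{1,\ldots,\lfloor r/2\rfloor\}$, let $Z_{r,S}$ be the graph on $\mathbb Z_r$ in which $\phi$ and $\phi'$ are adjacent if $\phi-\phi'\in\pm S$. Regard it as a memoryless channel whose edges join distinguishable letters. Then $C(Z_{r,S})$ is the logarithm of the Shannon capacity of the complement of $Z_{r,S}$.

\begin{theorem}\label{thm:cycle}
Let $w_t=1$ if $r$ divides $t$, and $w_t=0$ otherwise. For $L\ge r$, let $G$ be the binary graph with the $|S|$ edges $\{\bm w[0,L),\bm w[d,d+L)\}$, $d\in S$. Then
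$$\frac{C(Z_{r,S})}{L+r-1}\le C(G)\le\frac{C(Z_{r,S})}{L-r+1}.$$
\end{theorem}
\begin{IEEEproof}
In a code for $Z_{r,S}$, replace each letter $\phi\in[0,r)$ by the block $\bm w[-\phi,-\phi+L+r-1)$. If $\phi-\phi'$ is congruent to an element of $S$, the blocks of $\phi$ and $\phi'$ are distinguished at position $\phi$. This proves the lower bound.

Conversely, cut the positions into windows of length $L-r+1$. Occurrences of one sequence in one window share at least $r$ coordinates, so they agree with a single shift of $\bm w$. Record this shift in $\mathbb Z_r$, and record $0$ if there is no occurrence. Two sequences that are distinguished in a window record adjacent letters there. A code for $G$ with $H(L-r+1)$ positions therefore gives a code for $Z_{r,S}$ of length $H$ and of the same size.
\end{IEEEproof}

\begin{remark}
For $S=\{1\}$ the graph $G$ has one edge, and $mC(G)$ tends to the capacity of the $r$-cycle as $m\to\infty$. For $r=5$ the limit is $\frac12\log5$ by \cite{Lovasz}. For odd $r\ge7$ it is the logarithm of the Shannon capacity of the complement of an odd cycle, which to our knowledge is undetermined \cite{Zhu}. Two edges, with $r=7$ and $S=\{2,3\}$, give the logarithm of the Shannon capacity of the $7$-cycle.
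\end{remark}

\section{The Unsolved Binary Graph with Two Memories}
For Case 11 of \cite{CCB}, that paper proves $\frac{\log14}{11}\le C(G(001,100))\le\rho(2,3)$. Neither bound is tight.

\begin{theorem}\label{thm:eleven}
$0.353<C(G(001,100))<0.392$.
\end{theorem}
\begin{IEEEproof}
The proof of \cite[Theorem 13]{CCB} lists $14$ pairwise distinguishable words of length $11$. Three of them end in $010$, and deleting their last symbols destroys no occurrence. The resulting words are still pairwise distinguished, at positions that lie within both words, so their concatenations of any fixed length form a code. Its asymptotic rate is $-\log x>0.353$, where $3x^{10}+11x^{11}=1$.

For the upper bound, write $+$ for an occurrence of $100$ and $-$ for an occurrence of $001$. Equal signs are at least three positions apart, and nothing occurs directly after $-$. A sequence \emph{fits} a string of $d$ signs if each of its occurrences in $[0,d)$ has the sign prescribed for its position. By Lemma~\ref{lm:delete}, at most $M_{n-d}$ words of a code with $n$ positions fit such a string. Let
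$$\bm z_1=({-}{+}),\qquad\bm z_2=({+}{-}{+}),\qquad\bm z_3=({+}{+}{-}{-}),\qquad\bm z_4=({+}{-}{-}{+}).$$
A sequence with $-$ at $0$ fits $\bm z_1$. Every other sequence fits at least two of these strings:
\begin{center}
\begin{tabular}{|l|l|}
\hline
Occurrences & Strings\\ \hline
$-$ at $1$ & $\bm z_2,\bm z_4$\\
$+$ at $1$ & $\bm z_1,\bm z_3$\\
none at $1$, $-$ at $2$ & $\bm z_3,\bm z_4$\\
none at $1$, $+$ at $2$ & $\bm z_1,\bm z_2$\\
none at $1$ or $2$ & $\bm z_2$, and $\bm z_3$ or $\bm z_4$\\ \hline
\end{tabular}
\end{center}
Hence, if $\mu$ words of a code $\mc A$ with $n$ positions have $-$ at its first position, then
\begin{equation}\label{eq:cover}
2|\mc A|\le\mu+M_{n-2}+M_{n-3}+2M_{n-4}.
\end{equation}

Split a largest code into the set $\mc A'$ of words that fit $({+}{-}{-})$ and the remaining set $\mc A''$. A word that does not fit $\bm z_1$ has $+$ at $0$ or $-$ at $1$, and so lies in $\mc A'$. Thus $\mc A'$ is a code on the positions $[3,n)$, and $\mc A''$ is a code on $[2,n)$. The words of $\mc A'$ with $-$ at $3$ and those of $\mc A''$ with $-$ at $2$ all fit $({+}{+}{-}{-}{+})$, so there are at most $M_{n-5}$ of them in total. Applying \eqref{eq:cover} to both codes and adding, we obtain
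$$2M_n\le M_{n-4}+3M_{n-5}+3M_{n-6}+2M_{n-7}.$$
Therefore $C\le-\log y<0.392$, where $y\approx0.7625$ solves $y^4+3y^5+3y^6+2y^7=2$.
\end{IEEEproof}

\section{Conclusion}
We have determined the zero-error capacity of every channel with $m$ memories and $e$ distinguishable pairs up to $O(\log(2e)/m)$, with the optimal leading coefficient in the error over all alphabets. A code based on two edges achieves this accuracy. For one edge, the quasi 2-code is always within a factor of four of the capacity, and it can be off by a factor arbitrarily close to $\log3$.

Two questions remain open. The first is the value of $\kappa(1)\in[\log3,4]$; we know of no graph with one edge for which $C/Q$ reaches $\log3$. The second is the exact capacity of $G(001,100)$.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.
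\bibitem{Lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.
\bibitem{BPZ} P. Buys, S. Polak, and J. Zuiddam, ``Lean-verified lower bounds for the Shannon capacity of odd cycles,'' arXiv:2607.29681, 2026.
\bibitem{Zhu} D. G. Zhu, ``An improved lower bound on the Shannon capacities of complements of odd cycles,'' arXiv:2402.10025, 2024.
\bibitem{ACZ} R. Ahlswede, N. Cai, and Z. Zhang, ``Zero-error capacity for models with memory and the enlightened dictator channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~1250--1252, 1998.
\bibitem{CFK} G. Cohen, E. Fachini, and J. K\"orner, ``Zero-error capacity of binary channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, pp.~3--7, 2016.
\bibitem{CCGY} Q. Cao, N. Cai, W. Guo, and R. W. Yeung, ``On zero-error capacity of binary channels with one memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, pp.~6771--6778, 2018.
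\bibitem{ZLHB} G. Zhang, P. Li, J. Hou, and B. Bai, ``The zero-error capacity of binary channels with 2-memories,'' \emph{Adv. Math. Commun.}, vol.~18, 2024.
\bibitem{CCB} Q. Cao, Q. Chen, and B. Bai, ``On zero-error capacity of graphs with one edge,'' arXiv:2406.17223, June 2024. Statement numbers refer to this version.
\bibitem{WCLB} Z. Wu, Q. Cao, L. Liu, and B. Bai, ``On the capacity of DNA labeling in the single-label setting,'' arXiv:2609.36715, 2026.
\bibitem{FW} N. J. Fine and H. S. Wilf, ``Uniqueness theorems for periodic functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, no.~1, pp.~109--114, 1965.
\bibitem{KK} R. Kolpakov and G. Kucherov, ``Finding maximal repetitions in a word in linear time,'' in \emph{Proc. 40th IEEE Symp. Found. Comput. Sci.}, 1999, pp.~596--604.
\end{thebibliography}
\end{document}
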